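# A Short Proof of Weak Convergence for a Tikhonov-Regularized Scheme for Split Feasibility and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

Reich and Taiwo introduced a regularized gradient-projection scheme of Ishikawa type for split feasibility and fixed point problems in real Hilbert spaces, with one Lipschitzian pseudocontractive mapping and one nonexpansive mapping. Their theorem states that the scheme converges weakly to a solution if a solution exists, the regularization parameters are summable and the step sizes obey explicit bounds. We give a short, self-contained proof of this theorem under slightly weaker hypotheses. The proof rests on a single descent inequality whose error term does not depend on the iterates.

*Keywords:* Hilbert space, Ishikawa iteration, pseudocontractive mapping, split feasibility problem, Tikhonov regularization.

*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25.

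## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. The split feasibility problem of Censor and Elfving [6] asks for a point of $C$ which $A$ maps into $Q$. Byrne [2] treated it by the $CQ$-algorithm

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),$$

where $P_C$ and $P_Q$ are metric projections. Xu [17] added a Tikhonov term $\tau_nx_n$ to the gradient $A^*(I-P_Q)Ax_n$. He proved weak convergence for consistent problems when $0<\gamma<2/\|A\|^2$ and $\sum\tau_n<\infty$.

Given also mappings $T:H_1\to H_1$ and $S:H_2\to H_2$, the split feasibility and fixed point problem asks for a point of

$$\Gamma:=\{x\in C\cap Fix(T): Ax\in Q\cap Fix(S)\}.$$

Ceng et al. [5] gave an extragradient method for the case where $S=I$ and $T$ is nonexpansive. Chen et al. [7] and Wongsasinchai [16] allowed $S$ to be nonexpansive and $T$ to be a Lipschitzian pseudocontraction, using four projections per iteration. Reich and Taiwo [15] lowered this number to two with the scheme

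$$\begin{cases}u_n=P_C\big(x_n-\gamma_n(A^*(I-SP_Q)Ax_n+\tau_nx_n)\big),\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nT\big((1-\beta_n)u_n+\beta_nTu_n\big).\end{cases}\tag{1}$$

Their main result [15, Theorem 3.4] asserts weak convergence to a point of $\Gamma$ when $\Gamma\ne\emptyset$ and the parameters satisfy conditions recalled in Section 3.

The proof in [15] estimates the iteration twice. First, a cocoercivity inequality leads to a Lipschitz estimate for the regularized step, and hence to the boundedness of $\{x_n\}$. Boundedness then controls the error term of a second estimate. This yields four vanishing residuals, from which four further limits are derived. Five lemmas are quoted from the literature along the way.

Another possible route is the theory of Cegielski, Reich and Zalas [3, 4], which covers Landweber operators and products of weakly regular, strongly quasi-nonexpansive operators. To apply it, one must still verify these two properties for the second line of (1). One also needs a perturbation argument, because the first line of (1) need not fix the points of $\Gamma$.

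Our proof is direct and is shorter than that of [15] for two reasons.

- We estimate the gradient and the Tikhonov term together, by one application of the Cauchy–Schwarz inequality. Regularization then adds at most $\gamma_n\tau_n\|p\|^2$ to the squared distance from a solution $p$. This error does not involve $x_n$, so the whole first stage of the earlier proof disappears.
- We treat $SP_Q$ as one mapping and separate its factors only at the limit point, and we compare $u_n$ only with $x_{n+1}$. Two residuals then suffice.

The other ingredients are classical: an inequality of Ishikawa [9], Minty's monotonicity argument [12] and Opial's uniqueness argument [14]. We prove all three in the form needed.

Section 2 fixes the terminology and contains Minty's argument. The convergence theorem is proved in Section 3 and applied to convex minimization in Section 4. Section 5 sums up.

## 2. Preliminaries

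Let $H$ be a real Hilbert space, with weak convergence written as $\rightharpoonup$. We take for granted that bounded sequences have weakly convergent subsequences, that weakly convergent sequences are bounded, and that closed convex sets are weakly closed. We often use the identity

$$2\langle y,z\rangle=\|y\|^2+\|z\|^2-\|y-z\|^2.\tag{2}$$

**Definition 2.1.** A mapping $R:H\to H$, with fixed point set $Fix(R)$, is called

(i) *$L$-Lipschitzian* if $\|Ry-Rz\|\le L\|y-z\|$ for all $y,z\in H$, and *nonexpansive* if this holds with $L=1$;

(ii) *pseudocontractive* if $\langle (y-Ry)-(z-Rz),\,y-z\rangle\ge0$ for all $y,z\in H$.

Nonexpansive mappings are pseudocontractive, by the Cauchy–Schwarz inequality. The metric projection $P_K$ onto a nonempty closed convex set $K\subset H$ is nonexpansive and satisfies

$$\|P_Ky-z\|^2\le\|y-z\|^2-\|y-P_Ky\|^2\qquad\forall y\in H,\ z\in K.\tag{3}$$

The next lemma is the demiclosedness principle (see [18]) for mappings defined on the whole space. Its proof is Minty's argument [12].

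**Lemma 2.2.** *Let $R:H\to H$ be continuous and pseudocontractive. If $z_k\rightharpoonup z$ and $z_k-Rz_k\to0$, then $Rz=z$.*

**Proof.** Put $F=I-R$. For each $y\in H$, letting $k\to\infty$ in $\langle Fy-Fz_k,y-z_k\rangle\ge0$ gives $\langle Fy,y-z\rangle\ge0$. With $y=z-tFz$ and $t>0$, this yields $\langle F(z-tFz),Fz\rangle\le0$. Letting $t\to0$, we get $Fz=0$. □

## 3. Main results

We state the hypotheses, estimate each line of (1) once, and deduce the theorem.

**Algorithm 3.1.** *Let $S:H_2\to H_2$ be nonexpansive, let $T:H_1\to H_1$ be $L$-Lipschitzian and pseudocontractive, and assume that $\Gamma\neq\emptyset$. Starting from any $x_1\in H_1$, define $\{u_n\}$ and $\{x_n\}$ by* (1)*, where, for some constants $a,b,c,e$ and all $n$,*

(i) $\tau_n\ge0$ *and* $\sum_{n=1}^\infty\tau_n<\infty$;

(ii) $0<a\le\gamma_n\le b$ *and* $b(\|A\|^2+\tau_n)<1$;

(iii) $0<c\le\alpha_n\le\beta_n\le e<\dfrac1{1+\sqrt{1+L^2}}$.

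Algorithm 3.1 of [15] is the special case in which, in addition, $x_1\in C$, $L\ge1$, $\tau_n<1$ and $c<\alpha_n<d<\beta_n<e$ for a constant $d$.

The nonnegative null sequence $\{\tau_n\}$ has a largest term $\bar\tau$, and $1/(1+\sqrt{1+L^2})$ is the positive root of $1-2t-L^2t^2$. Hence

$$\delta:=\min\Big\{a\big(1-b(\|A\|^2+\bar\tau)\big),\ c^2(1-2e-L^2e^2)\Big\}>0.$$

Our two residuals are

$$s_n:=Ax_n-SP_QAx_n\qquad\text{and}\qquad r_n:=u_n-Tu_n.$$

The first lemma contains the main simplification. For $\tau_n=0$ it is the standard estimate for $CQ$-type steps; compare [4, 13].

**Lemma 3.2.** *In the setting of Algorithm* 3.1*, for every $p\in\Gamma$ and every $n$,*

$$\|u_n-p\|^2\le\|x_n-p\|^2-\delta\|s_n\|^2+b\tau_n\|p\|^2.$$

**Proof.** We omit the index $n$ and put $g=A^*s+\tau x$ and $m=\|s\|^2+\tau\|x\|^2$. The nonexpansive mapping $SP_Q$ fixes $Ap$, so (2) gives

$$2\langle s,Ax-Ap\rangle=\|s\|^2+\|Ax-Ap\|^2-\|SP_QAx-Ap\|^2\ge\|s\|^2.$$

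It also gives $2\langle x,x-p\rangle\ge\|x\|^2-\|p\|^2$. Hence $2\langle g,x-p\rangle\ge m-\tau\|p\|^2$. By the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$\|g\|^2\le\big(\|A\|\|s\|+\tau\|x\|\big)^2\le(\|A\|^2+\tau)\,m.$$

Since $u=P_C(x-\gamma g)$ and $p\in C$, we conclude that

$$\|u-p\|^2\le\|x-p-\gamma g\|^2\le\|x-p\|^2-\gamma\big(1-\gamma(\|A\|^2+\tau)\big)m+\gamma\tau\|p\|^2.$$

Here $\gamma(1-\gamma(\|A\|^2+\tau))\ge\delta$, $m\ge\|s\|^2$ and $\gamma\le b$. □

The second lemma goes back to Ishikawa [9]; see also [11, Lemmas 2.2 and 2.6]. The usual proof expands three convex combinations. We use the monotonicity of $I-T$ directly, as is customary for the extragradient method [10].

**Lemma 3.3.** *In the setting of Algorithm* 3.1*, for every $p\in\Gamma$ and every $n$,*

$$\|x_{n+1}-u_n\|\le(1+L)\|r_n\|\qquad\text{and}\qquad\|x_{n+1}-p\|^2\le\|u_n-p\|^2-\delta\|r_n\|^2.$$

**Proof.** We omit the index $n$ and put $v=u-\beta r$ and $w=u-Tv$. Then $x_{n+1}=u-\alpha w$ and

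$$\|w-r\|=\|Tu-Tv\|\le L\beta\|r\|.\tag{4}$$

Since $\alpha\le\beta<1$, the first assertion follows.

As $Tp=p$, pseudocontractivity gives $\langle z-Tz,z-p\rangle\ge0$ for all $z\in H_1$. We use this at $z=u$ and at $z=v$, noting that $v-Tv=w-\beta r$:

$$0\le\beta\langle r,u-p\rangle+\langle w-\beta r,\,u-p-\beta r\rangle=\langle w,u-p\rangle-\beta\langle w,r\rangle+\beta^2\|r\|^2.$$

By (2) and (4), $2\langle w,r\rangle\ge\|w\|^2+(1-L^2\beta^2)\|r\|^2$. Therefore

$$2\langle w,u-p\rangle\ge\beta\|w\|^2+\beta(1-2\beta-L^2\beta^2)\|r\|^2,$$

and so

$$\|u-p-\alpha w\|^2\le\|u-p\|^2-\alpha(\beta-\alpha)\|w\|^2-\alpha\beta(1-2\beta-L^2\beta^2)\|r\|^2.$$

Here $\alpha(\beta-\alpha)\ge0$ and $\alpha\beta(1-2\beta-L^2\beta^2)\ge\delta$. □

**Theorem 3.4.** *Under the hypotheses of Algorithm* 3.1*, there is a point $q\in\Gamma$ such that $x_n\rightharpoonup q$.*

**Proof.** Take any $p\in\Gamma$. As is usual for quasi-Fejér sequences [8], we add the tail of the errors to the squared distance:

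$$E_n:=\|x_n-p\|^2+b\|p\|^2\sum_{k\ge n}\tau_k.$$

Lemmas 3.2 and 3.3 give the descent inequality

$$E_{n+1}\le E_n-\delta\big(\|s_n\|^2+\|r_n\|^2\big).\tag{5}$$

Thus the nonnegative sequence $\{E_n\}$ converges. It follows that $s_n\to0$, $r_n\to0$, and $\lim_n\|x_n-p\|$ exists for every $p\in\Gamma$. In particular, $\{x_n\}$ is bounded.

Suppose that $x_{n_i}\rightharpoonup q$, where $n_i\ge2$. Since $x_{n+1}-u_n\to0$ by Lemma 3.3, the points $u_{n_i-1}\in C$ also converge weakly to $q$, so $q\in C$. Moreover, $Ax_{n_i}\rightharpoonup y:=Aq$. Lemma 2.2, applied to $T$ along $\{u_{n_i-1}\}$ and to $SP_Q$ along $\{Ax_{n_i}\}$, gives $Tq=q$ and $SP_Qy=y$. We separate $S$ from $P_Q$ by a familiar argument (compare [1]). By (3),

$$\|y-Ap\|^2=\|SP_Qy-SAp\|^2\le\|P_Qy-Ap\|^2\le\|y-Ap\|^2-\|y-P_Qy\|^2.$$

Hence $P_Qy=y$, and then $Sy=y$. Thus $q\in\Gamma$.

We finish as in Opial [14]. If $q$ and $q'$ are weak subsequential limits of $\{x_n\}$, then both lie in $\Gamma$, so

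$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Evaluating the limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. The bounded sequence $\{x_n\}$ therefore has exactly one weak subsequential limit, and it converges weakly to this point of $\Gamma$. □

The descent inequality also bounds the residuals.

**Corollary 3.5.** *Under the hypotheses of Algorithm* 3.1*, for every $p\in\Gamma$,*

$$\sum_{n=1}^\infty\big(\|s_n\|^2+\|r_n\|^2\big)\le\frac1\delta\Big(\|x_1-p\|^2+b\|p\|^2\sum_{n=1}^\infty\tau_n\Big).$$

*In particular, $\min_{n\le N}(\|s_n\|^2+\|r_n\|^2)=O(1/N)$.*

**Proof.** Sum (5) over $n$. □

**Remark 3.6.** In [15, (21)], the coefficient of $\|r_n\|^2$ is $\alpha_n(\beta_n-\alpha_n)(1-\beta_nL)^2$. The hypothesis $\alpha_n<d<\beta_n$ allows both sequences to tend to $d$. In that case the coefficient tends to zero, and the conclusion $r_n\to0$ in [15, (25)] needs a further argument. Ishikawa's original coefficient, used in Lemma 3.3, has no factor $\beta_n-\alpha_n$. Our proof therefore covers this case, and also the case $\alpha_n=\beta_n$.

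## 4. An application

Let $h:H_1\to\mathbb R$ be convex and differentiable, with an $\ell$-Lipschitzian gradient. The split feasibility and convex minimization problem asks for a point of

$$\Gamma_h:=\Big\{x\in C\cap\operatorname*{arg\,min}_{H_1}h:\ Ax\in Q\Big\}.$$

We recover [15, Theorem 4.1], together with the square summability of the residuals.

**Theorem 4.1.** *Assume that $\Gamma_h\ne\emptyset$ and that conditions* (i)–(iii) *of Algorithm* 3.1 *hold with $L=1+\ell$. Let $x_1\in H_1$, and define $\{u_n\}$ and $\{x_n\}$ by* (1) *with $S=I$ and $T=I-\nabla h$. Then $\{x_n\}$ has a weak limit in $\Gamma_h$, and*

$$\sum_{n=1}^\infty\big(\operatorname{dist}(Ax_n,Q)^2+\|\nabla h(u_n)\|^2\big)<\infty.$$

**Proof.** By convexity, $\nabla h$ is monotone and its zeros are the minimizers of $h$. So $T$ is a $(1+\ell)$-Lipschitzian pseudocontraction and $\Gamma=\Gamma_h$. Moreover, $\|s_n\|=\operatorname{dist}(Ax_n,Q)$ and $r_n=\nabla h(u_n)$. Now apply Theorem 3.4 and Corollary 3.5. □

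## 5. Conclusions

We have proved the weak convergence theorem of Reich and Taiwo, for its whole range of parameters, from elementary Hilbert space facts. Inequality (5) gives boundedness, convergence of the distances to solutions and vanishing of the residuals at the same time. No cocoercivity inequality, Lipschitz estimate for the regularized step, preliminary bound on the iterates or convexity of $Fix(T)$ is needed. The scheme itself is unchanged, and we refer to [15, Section 5] for numerical experiments.

## References

[1] R. E. Bruck, S. Reich: *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math. 3 (1977) 459–470.

[2] C. Byrne: *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems 18 (2002) 441–453.

[3] A. Cegielski, S. Reich, R. Zalas: *Regular sequences of quasi-nonexpansive operators and their applications*, SIAM J. Optim. 28 (2018) 1508–1532; arXiv:1710.00534.

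[4] A. Cegielski, S. Reich, R. Zalas: *Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators*, Optimization 69 (2020) 605–636; arXiv:1812.07450.

[5] L. C. Ceng, Q. H. Ansari, J. C. Yao: *An extragradient method for solving split feasibility and fixed point problems*, Comput. Math. Appl. 64 (2012) 633–642.

[6] Y. Censor, T. Elfving: *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms 8 (1994) 221–239.

[7] J. Z. Chen, L. C. Ceng, Y. Q. Qiu, Z. R. Kong: *Extra-gradient methods for solving split feasibility and fixed point problems*, Fixed Point Theory Appl. (2015), art. no. 192.

[8] P. L. Combettes: *Quasi-Fejérian analysis of some optimization algorithms*, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, D. Butnariu, Y. Censor, S. Reich (eds.), Elsevier, Amsterdam (2001) 115–152.

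[9] S. Ishikawa: *Fixed points by a new iteration method*, Proc. Amer. Math. Soc. 44 (1974) 147–150.

[10] G. M. Korpelevich: *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody 12 (1976) 747–756.

[11] L. Leuştean, V. Radu, A. Sipoş: *Quantitative results on the Ishikawa iteration of Lipschitz pseudo-contractions*, arXiv:1608.05969 (2016).

[12] G. J. Minty: *On a "monotonicity" method for the solution of nonlinear equations in Banach spaces*, Proc. Nat. Acad. Sci. U.S.A. 50 (1963) 1038–1041.

[13] A. Moudafi: *A note on the split common fixed-point problem for quasi-nonexpansive operators*, Nonlinear Anal. 74 (2011) 4083–4087.

[14] Z. Opial: *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. 73 (1967) 591–597.

[15] S. Reich, A. Taiwo: *A one-step Tikhonov regularization iterative scheme for solving split feasibility and fixed point problems*, Minimax Theory Appl. 9/2 (2024) 389–405.

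[16] P. Wongsasinchai: *SP-type extragradient iterative methods for solving split feasibility and fixed point problems in Hilbert spaces*, IAENG Int. J. Appl. Math. 51/2 (2021) 1–7.

[17] H.-K. Xu: *Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces*, Inverse Problems 26 (2010), art. no. 105018.

[18] H. Zhou: *Strong convergence of an explicit iterative algorithm for continuous pseudo-contractions in Banach spaces*, Nonlinear Anal. 70 (2009) 4039–4046.
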